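# Safe Conjectures in Multiagent Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that conjectures an effect of its own demand on prices can end up worse off than one that takes prices as given. We ask which conjectures, if any, are free of this risk. Our agent has additively separable utility, with relative risk aversion between a positive constant and one, and faces a smooth but unknown gross-substitutes market. Given only upper bounds on supplies and own-price elasticities, it can adopt a *mirror conjecture*, whose slopes are a small multiple of the curvature of its own utility, and beat price taking in every such market in which it trades. We then characterize, for generic endowments, the slope vectors whose small multiples are safe. The test compares two signs on every subset of the goods. At given prices and wealth, with three or more goods, only slopes proportional to the agent's own curvature are safe for all endowments. Slopes that are exactly correct in each auction can leave the agent worse off.

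**Keywords:** conjectural equilibrium, market game, gross substitutes, safe manipulation

## 1. Introduction

Wellman and Hu (1998) studied an exchange economy in which a strategic agent models the price of each good as a linear function of its own excess demand. In their experiments the agent's predictions come true, yet its utility may lie above or below the competitive level, depending on the slopes it starts with. They prove that an agent who knows the others' entire aggregate demand function can avoid the loss, and they caution against partial sophistication.

### 1.1. Strategy and Risk

We ask whether an agent needs that knowledge. Is there a conjecture that improves on price taking *whatever the other agents' tastes*, within a broad class? If so, can we describe all such conjectures?

Some knowledge is necessary. In a market too deep for the agent to move, any distortion of its demand is a pure loss. We therefore give the agent upper bounds on supplies and on own-price elasticities.

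It is then tempting to think that any sufficiently small positive slopes will do, since distorting demand has a second-order cost and moves prices at first order. With three goods, however, the prices can move the wrong way. What matters is the proportion among the slopes.

### 1.2. A Study in Safe Conjectures

We assume gross substitutability, and give the strategic agent a separable utility from a class containing both forms used in Wellman and Hu's experiments. After defining the framework and presenting an example, we establish three findings.

1. *Price taking is dominated.* An agent whose slopes are a small multiple of the curvature of its own utility gains in every market within its bounds, unless it would not trade at all (Theorem 1, Corollary 1). For logarithmic agents, our limit on that multiple is asymptotically exact in large markets with supply bounds of equal value (Theorem 2).

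2. *Safety has a combinatorial test.* Compare the trade the agent makes with the demand it withholds. Its terms of trade are protected in every market exactly when these never have values of opposite sign on a subset of the goods (Theorem 3). For small slopes and generic endowments, the same test decides whether its utility is protected (Theorem 4).

3. *There is essentially one safe conjecture.* With at least three goods, no other proportion among the slopes is safe for all endowments of given value (Theorem 5). Even for one random endowment, every safe conjecture must withhold demand in the same direction, up to an error exponentially small in the number of goods (Theorem 6).

## 2. Market Framework

### 2.1. The Agent and Its Market

There are $m\ge2$ goods. Prices are strictly positive, and a constant $\sigma\ge1$ is fixed throughout.

**Definition 1.** An agent is *regular* if its endowment $e$ is strictly positive and its utility is $U(x)=\sum_j u_j(x_j)$, where each $u_j$ is twice continuously differentiable on $(0,\infty)$, $u_j'>0$, and

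$$\frac1\sigma\le-\frac{s\,u_j''(s)}{u_j'(s)}\le1\qquad(s>0).\tag{1}$$

Logarithmic utility $\sum_j a_j\ln x_j$ qualifies with $\sigma=1$, and $\sum_j a_j\sqrt{x_j}$ with $\sigma=2$. Our strategic agent is always regular.

At prices $Q$, let $x^c(Q)$ be its competitive demand, $z^c(Q)=x^c(Q)-e$ its excess demand, and $V(Q)=U(x^c(Q))$. With $\lambda(Q)$ the marginal utility of wealth, we have $\nabla U(x^c(Q))=\lambda(Q)Q$ and Roy's identity $\nabla V=-\lambda z^c$.

**Definition 2.** A *market* is the aggregate excess demand $Z$ of the other agents. It is continuously differentiable, bounded below and homogeneous of degree zero. It satisfies Walras's law, $Q\cdot Z(Q)=0$, and gross substitutability, $\partial Z_j/\partial Q_k\ge0$ for $k\ne j$. The market has *bounds* $(\omega,\sigma)$, where $\omega\ge e$, if the function $X=\omega-e+Z$ satisfies

$$X_j\ge0,\qquad \frac{\partial X_j}{\partial Q_k}\ge0\quad(k\ne j),\qquad Q_j\frac{\partial X_j}{\partial Q_j}\ge-\sigma X_j.\tag{2}$$

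Condition (2) says that $Q_j^\sigma X_j(Q)$ is nonnegative and nondecreasing in every price. It holds for nonnegative constants and is preserved by nonnegative linear combinations. Thus a market has bounds $(\omega,\sigma)$ whenever total supply is at most $\omega$ and the others' demand has own-price elasticities at most $\sigma$.

A *Cobb-Douglas market* consists of competitive consumers with logarithmic utilities, where zero weights and zero endowments are allowed. It has bounds $(\omega,1)$ for any $\omega$ at least the total supply.

The appendix shows that $x^c$ satisfies (2) with strictly positive cross derivatives, and that $z^c+Z$ has a zero $P^*$, unique up to scale. The benchmark for strategic behavior is the competitive utility $V(P^*)$.

### 2.2. Conjectures and Safety

Following Wellman and Hu, the agent conjectures that an excess demand $z$ leads to prices $\alpha_j+\beta_jz_j$, with $\beta_j\ge0$. It maximizes $U(e+z)$ subject to $\sum_j(\alpha_j+\beta_jz_j)z_j\le0$. In a (price-ratified) *conjectural equilibrium* at prices $P$, the optimal $z$ satisfies $\alpha_j+\beta_jz_j=P_j$ for all $j$, and $z+Z(P)=0$.

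Given $P$ and $\beta$, exactly one trade $z=z(P,\beta)$ is both optimal and correctly priced (see the appendix). It is determined by

$$u_j'(e_j+z_j)=\mu\,(P_j+\beta_jz_j)\ \text{ for all }j,\qquad P\cdot z=0,\qquad\mu>0.\tag{3}$$

The agent observes $P$ and $z$, so the markets it cannot exclude are those with $Z(P)=-z$. We say that these markets *clear* $z$ at $P$.

**Definition 3.** The trade $z$ *backfires* in such a market if $P^*\cdot z<0$.

A trade that backfires could have been made at the competitive prices with wealth to spare. In particular, $U(e+z)<V(P^*)$.

**Definition 4.** A slope vector $\beta\ge0$ is *safe at* $P$ if for every $\omega$ there is $\bar b>0$ with the following property. For $0<b<\bar b$, the trade $z=z(P,b\beta)$ satisfies $U(e+z)\ge V(P^*)$ in every market with bounds $(\omega,\sigma)$ that clears it at $P$.

From here on, $x^c$, $z^c$ and $\lambda$ are evaluated at $P$ unless an argument is shown or they are added to other functions of price. The agent's *curvature* in good $j$ is $h_j=-u_j''(x_j^c)/\lambda$, and its *withheld demand* is $w=z^c-z$. Differentiating (3) shows that under slopes $b\beta$,

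$$w=by+o(b),\qquad y_j=\frac{\beta_jz_j^c-\nu P_j}{h_j},\tag{4}$$

where $\nu$ is determined by $P\cdot y=0$.

For a set $S$ of goods, write $v[S]=\sum_{j\in S}P_jv_j$ for the value of a vector $v$ on $S$.

**Definition 5.** Two vectors $v,v'$ of total value zero are *aligned* if $v[S]\,v'[S]\ge0$ for every $S$.

## 3. Mirror Agents

A *mirror agent* with parameter $b>0$ responds to prices $P$ with the trade $z=z^c/(1+b)$. This behavior comes from a linear conjecture. Put $x=e+z$ and

$$\beta_j=\frac{u_j'(x_j)-u_j'(x_j^c)}{\lambda z_j},\qquad\alpha_j=P_j-\beta_jz_j,$$

with $\beta_j=bh_j$ if $z_j=0$. Then (3) holds with $\mu=\lambda$.

Since $x^c-x=bz$, the slope $\beta_j$ is $b$ times the average of $-u_j''/\lambda$ between $x_j$ and $x_j^c$. In effect, the agent models the market as a scaled copy of itself. For logarithmic utility the rule is simply

$$\beta_j=b\,P_j/x_j.$$

In any market, $z^c/(1+b)+Z$ has a unique zero up to scale, so the mirror agent has a unique equilibrium outcome.¹

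## 4. An Example

One might expect the best slopes to be the true ones. Table 1 describes an economy in which the true slopes backfire.

The strategic agent has logarithmic utility. There are three competitive consumers. Consumer $j$ owns $A_j$ units of good $j$ and wants only good $j+1$, with indices taken modulo 3.

*Table 1.* A conjectural equilibrium at $P=(1,1,1)$.

| | Good 1 | Good 2 | Good 3 |
|---|---|---|---|
| Utility weight $a_j$ | 100 | 200 | 1 |
| Agent's endowment $e_j$ | 75 | 110 | 22 |
| Others' endowment $A_j$ | 25 | 40 | 20 |
| Slope $\beta_j$ | 1/20 | 1/25 | 1/40 |
| Trade $z_j$ | 5 | 15 | −20 |

Here $Z_j(Q)=A_{j-1}Q_{j-1}/Q_j-A_j$, so the market clears $z$ at $P$. Both $\nabla U(e+z)$ and $(P_j+\beta_jz_j)_j$ equal $(5/4,\,8/5,\,1/2)$, which verifies (3).

With the other prices held fixed, auction $j$ clears at the price $A_{j-1}/(A_j-z_j)$. Its derivative in $z_j$ at the equilibrium is $1/A_{j-1}=\beta_j$. Each conjecture is therefore tangent to the true supply curve in its auction.

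The competitive prices are $P^*=(26,31,30)$. At these prices the agent spends $(2000,4000,20)$, the others spend $(600,650,1240)$, and the supplies are worth $(2600,4650,1260)$. Since $P^*\cdot z=-5$, the trade backfires.

The agent could have detected the danger from its own data. It buys good 1, although as a price taker at $P$ it would sell that good. So $z$ and $w$ are not aligned.²

## 5. Theoretical Analysis

Our definitions do not depend on the units in which goods are measured. In every proof of this section that concerns a single $P$, we choose units so that $P=(1,\dots,1)$.

### 5.1. Price Paths

Given another price vector $r$, scale it so that $\min_jr_j=1$, and let $R=\max_jr_j$. We travel from $P$ to $r$ along

$$Q_j(t)=\min(r_j,t),\qquad1\le t\le R.$$

The prices still rising at time $t$ are those in $S_t=\{j:r_j>t\}$.

Let $f$ be homogeneous of degree zero with nonnegative cross derivatives. Comparing $Q(t)$ with $tP$ and with $r$ gives

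$$f_j(Q(t))\le f_j(P)\quad(j\in S_t),\qquad f_j(Q(t))\le f_j(r)\quad(j\notin S_t).\tag{5}$$

Our first lemma says that total demand never falls below a CES indifference surface through the equilibrium. Define the concave function $\psi(v)=\int_1^v s^{-1/\sigma}\,ds$.

**LEMMA 1** *Let $D$ be positive, continuously differentiable and homogeneous of degree zero, and let it satisfy (2). Suppose $Q\cdot D(Q)=Q\cdot\omega$ for all $Q$, and $D(P)=\omega$. Then for every price vector $r$,*

$$\sum_jP_j\omega_j\,\psi\big(D_j(r)/\omega_j\big)\ge0.$$

**Proof:** Let $v_j(t)=D_j(Q(t))/\omega_j$ and $\Psi(t)=\sum_j\omega_j\psi(v_j(t))$. Since $\Psi(1)=0$, it suffices to show that $\dot\Psi\ge0$ whenever $t$ is not one of the $r_j$.

Differentiating Walras's law gives $\sum_jQ_j\omega_j\dot v_j=\sum_{j\in S_t}\omega_j(1-v_j)$. Hence

$$\dot\Psi=\sum_j\omega_j\Big(v_j^{-1/\sigma}-\frac{Q_j}{t}\Big)\dot v_j+\frac1t\sum_{j\in S_t}\omega_j(1-v_j).$$

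For $j\notin S_t$ we have $\dot v_j\ge0$. Also $Q(t)\le tP$, so (2) gives $Q_j^\sigma v_j\le t^\sigma$. These terms are therefore nonnegative.

For $j\in S_t$ we have $Q_j=t$, $v_j\le1$ by (5), and $t\dot v_j\ge-\sigma v_j$ by (2). Thus

$$\dot\Psi\ge\frac1t\sum_{j\in S_t}\omega_j\Big(1+(\sigma-1)v_j-\sigma v_j^{1-1/\sigma}\Big).$$

Each term is nonnegative by the weighted inequality of arithmetic and geometric means. ∎

**LEMMA 2** *Suppose a market clears $z$ at $P$, and take $r=P^*$. For $1<t<R$,*

$$z[S_t]\ \le\ -Z(Q(t))[S_t]\ \le\ z^c(Q(t))[S_t]\ <\ z^c[S_t].\tag{6}$$

*In particular, $w[S_t]>0$.*

**Proof:** The outer inequalities follow from the first part of (5). The last is strict because the agent's cross derivatives are positive and $Q(t)\ne tP$.

For the middle one, let $F=z^c+Z$. The second part of (5) gives $F_j(Q(t))\le F_j(P^*)=0$ for $j\notin S_t$. Walras's law then gives $t\,F(Q(t))[S_t]\ge0$. ∎

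### 5.2. Mirror Conjectures

**THEOREM 1** *Suppose a market with bounds $(\omega,\sigma)$ clears the mirror trade $z=z^c/(1+b)$ at $P$, and let $x=e+z$. Then*

$$U(x)-V(P^*)\ \ge\ \frac{\lambda b}{2}\sum_jP_jz_j^2\left(\frac1{\sigma\omega_j}-\frac b{\min(x_j,x_j^c)}\right).\tag{7}$$

The bound does not assume that $P$ is close to $P^*$, and the agent knows every quantity on its right side. Roughly, the agent may take $b$ as large as its smallest share of a supply, divided by $\sigma$.

**Proof:** Scale $U$ so that $\lambda=1$. By (1), $su_j'(s)$ is nondecreasing and $s^{1/\sigma}u_j'(s)$ is nonincreasing. Integrating from $x_j^c$, where $u_j'=1$, gives

$$x_j^c\ln(s/x_j^c)\ \le\ u_j(s)-u_j(x_j^c)\ \le\ x_j^c\,\psi(s/x_j^c).\tag{8}$$

We also use two elementary bounds,³

$$\ln v\ge v-1-\frac{(v-1)^2}{2\min(1,v)},\qquad\psi(v)\le v-1-\frac{(v-1)^2}{2\sigma\max(1,v)}.\tag{9}$$

We first bound the cost of withholding. Since $x^c-x=bz$ and $\sum_jz_j=0$, the left inequalities of (8) and (9) give

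$$V(P)-U(x)\le\frac{b^2}2\sum_j\frac{z_j^2}{\min(x_j,x_j^c)}.\tag{10}$$

Next we bound the benefit from the change in prices. Total demand with the mirror agent present is

$$D=\omega+Z+\frac{z^c}{1+b}=X+\frac{x^c+be}{1+b}.$$

This function satisfies the hypotheses of Lemma 1. Put $\epsilon=b/(1+b)$, $z^*=z^c(P^*)$ and $N_j=\omega_j/\epsilon$. Then $D(P^*)=\omega-\epsilon z^*$, and the lemma gives

$$\sum_jN_j\,\psi(1-z_j^*/N_j)\ge0.$$

Add this to the right inequality of (8), and use the concavity of $\psi$. With $K_j=x_j^c+N_j$,

$$V(P^*)-V(P)\le\sum_j\left[x_j^c\,\psi\Big(\frac{e_j+z_j^*}{x_j^c}\Big)+N_j\,\psi\Big(\frac{N_j-z_j^*}{N_j}\Big)\right]\le\sum_jK_j\,\psi\Big(1-\frac{z_j^c}{K_j}\Big).$$

The unknown trade $z^*$ has cancelled.

Because $X(P)\ge0$, we have $x\le\omega$, and so $x^c\le(1+b)\omega$. Also $e\le\omega$. Therefore

$$\max(K_j,K_j-z_j^c)=N_j+\max(x_j^c,e_j)\le\frac{(1+b)^2}{b}\,\omega_j.$$

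The right inequality of (9), with $\sum_jz_j^c=0$ and $z^c=(1+b)z$, now yields

$$V(P)-V(P^*)\ge\frac b{2\sigma}\sum_j\frac{z_j^2}{\omega_j}.$$

Subtracting (10) proves (7). ∎

The parameter can be chosen before any price is observed.

**COROLLARY 1** *For each regular agent and each $\omega\ge e$ there is $\bar b>0$ with the following property. In every market with bounds $(\omega,\sigma)$, mirroring with $0<b<\bar b$ is strictly better than competitive behavior, unless $z^c(P^*)=0$, in which case the outcomes coincide. For logarithmic utility with $\sum_ja_j=1$, one may take*

$$\bar b=\frac1\sigma\,\Big(\min_ja_j\Big)\Big(\min_j\frac{e_j}{\omega_j}\Big).$$

**Proof:** Let $P$ be the mirror equilibrium price. If either $z^c(P)$ or $z^c(P^*)$ vanishes, uniqueness shows that the two equilibria coincide. Otherwise it suffices to make every parenthesis in (7) positive.

For $b\le1$ we have $x^c\le2\omega$. By the boundary property in the appendix, this confines the normalized $P$ to a compact set of positive prices that does not depend on the market. So $x_j^c$ is bounded away from zero, and so is $x_j$, which lies between $e_j$ and $x_j^c$.

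In the logarithmic case, $x_j^c/\omega_j\ge a_j\,(P\cdot e)/(P\cdot\omega)\ge a_j\min_ke_k/\omega_k$. ∎

The guarantee survives when other agents also mirror, and the result is a prisoner's dilemma.

**COROLLARY 2** *In an economy of regular agents, let each choose between competitive behavior and mirroring with a common, sufficiently small $b$. Mirroring is a best response to every profile of choices. If all mirror, each agent with a nonzero competitive trade is worse off than if none does.*

**Proof:** Each of the other agents demands either $x^c$ or $(x^c+be)/(1+b)$, and both functions satisfy (2). Corollary 1 therefore applies, with $\omega$ the total endowment.

If all mirror, aggregate excess demand is divided by $1+b$ and the equilibrium prices are unchanged. Each agent then makes only part of its uniquely optimal trade. ∎

The limit that (7) places on $b$ cannot be raised by any constant factor.

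**THEOREM 2** *Let the agent be logarithmic, fix $P$ with $z^c\ne0$, and put*

$$c^*=\frac{\sum_j(P_jz_j^c)^2}{\sum_jP_j(z_j^c)^2/x_j^c}.$$

*Fix $c>0$, and let $b=c/N$ and $\omega_j=N/P_j$ with $N$ sufficiently large. Consider the markets with bounds $(\omega,1)$ that clear the mirror trade at $P$. If $c<c^*$, the agent gains in all of them. If $c>c^*$, it loses in a Cobb-Douglas market among them.*

**Proof:** The first claim follows from (7).

For the second, use the cyclic market of Section 4 on $m$ goods, with

$$A_j=N-C+z_1+\dots+z_j,\qquad C=\|e\|_1+\|z^c\|_1.$$

It clears $z$ at $P$, and no supply exceeds $N$.

Scale utility to $U(s)=\sum_jx_j^c\ln s_j$, and write $P^*=P+\pi$, normalized by $\pi\cdot e=0$. The agent then spends $x_j^c$ on good $j$, and market clearing at $P^*$ reads

$$A_{j-1}(\pi_j-\pi_{j-1})+x_j\pi_j=bz_j.$$

Examining the largest and smallest $\pi_j$ shows that $\pi=O(N^{-1})$. The differences $\pi_j-\pi_{j-1}$ are therefore $O(N^{-2})$, and so is $\pi$, since $\pi\cdot e=0$. Hence $\pi_j-\pi_{j-1}=cz_j^c/N^2+O(N^{-3})$.

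Around a cycle, $\sum_j\pi_j(\pi_j-\pi_{j-1})=\frac12\sum_j(\pi_j-\pi_{j-1})^2$. With Roy's identity, this gives

$$V(P)-V(P^*)=\pi\cdot z^c+O(N^{-4})=\frac c{2N^2}\sum_j(z_j^c)^2+O(N^{-3}).$$

On the other hand, Taylor expansion gives

$$V(P)-U(x)=\frac{c^2}{2N^2}\sum_j\frac{(z_j^c)^2}{x_j^c}+O(N^{-3}).$$

The second quantity is the larger when $c>c^*$. ∎

### 5.3. The Alignment Test

We now turn to arbitrary conjectures. The next theorem concerns only the trade, so it applies to conjectures of any size or functional form.

**THEOREM 3** *Let $P\cdot z=0$ and $w=z^c-z$. If $z$ and $w$ are aligned, then $z$ backfires in no market that clears it at $P$. Otherwise it backfires in a Cobb-Douglas market with three consumers.*

**Proof:** Take $r=P^*$. Under alignment, Lemma 2 gives $z[S_t]\ge0$ for $1<t<R$. Hence

$$P^*\cdot z=\sum_j(r_j-1)z_j=\int_1^Rz[S_t]\,dt\ge0.$$

If alignment fails, then after passing to a complement if necessary, some $S$ has $w[S]>0>z[S]$. Call $S$ and its complement the two *blocks*. We build a market in which relative prices within a block can hardly move.

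The first consumer has endowment $1+\max(z_j,0)$ and weight $1+\max(-z_j,0)$ for each good $j$. Its excess demand $Z^0$ satisfies $Z^0(P)=-z$.

For each block there is one more consumer, who owns $N$ units of each good in that block and puts equal weights on those goods alone. These two have joint excess demand $NH$, where $H_j(Q)=\bar Q_j/Q_j-1$ and $\bar Q_j$ is the mean price in the block of $j$.

The market $Z^0+NH$ clears $z$ at $P$. Let $G$ be the function $z^c+Z^0$, so that $G(P)=w$.

*Prices within a block stay close.* Suppose $j$ and $k$ share a block and $r_k<t<r_j$. Every $H_i(Q(t))$ with $i\in S_t$ is nonpositive, and $H_j(Q(t))\le-(1-r_k/t)/m$. By (6) and (5),

$$0\le(G+NH)(Q(t))[S_t]\le\|w\|_1-\frac Nm\Big(1-\frac{r_k}t\Big).$$

Letting $t$ rise to $r_j$, we find that prices in a block differ by at most $\delta R$, where $\delta=m\|w\|_1/N$.

*Some prices move.* Let $g(Q)=\sum_{j\in S}Q_jG_j(Q)$. Then $g(P)=w[S]$. Also $g(P^*)=0$, because $\sum_{j\in S}Q_jH_j(Q)$ vanishes identically. Let $L>0$ be a Lipschitz constant for $g$ on $[1,2]^m$ in the maximum norm. Either $R>2$ or $L(R-1)\ge w[S]$. In both cases

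$$R-1\ge\eta R,\qquad\eta=\tfrac12\min(1,\,w[S]/L).$$

*They move the wrong way.* Since $\eta$ does not depend on $N$, we may choose

$$N>\frac{m\,\|w\|_1\|z\|_1}{\eta\,|z[S]|}.\tag{11}$$

As $|z[S]|\le\|z\|_1/2$, this gives $2\delta R<R-1$. So one block has all its prices within $\delta R$ of $R$, the other has all within $\delta R$ of 1, and a gap separates them. The higher block equals some $S_t$, and by Lemma 2 it must be $S$. Consequently

$$P^*\cdot z\le(R-1)z[S]+\delta R\|z\|_1\le R\big(\delta\|z\|_1-\eta\,|z[S]|\big)<0.\qquad∎$$

An aligned agent can still lose by withholding too much. For small slopes, alignment generically protects utility as well.

**THEOREM 4** *Let $\beta\ge0$, and define $y$ by (4).*

*(a) If $y[S]>0$ implies $z^c[S]>0$ for every $S$, then $\beta$ is safe at $P$.*

*(b) If $y[S]>0>z^c[S]$ for some $S$, then there is $\omega$ such that, for every sufficiently small $b>0$, the trade $z(P,b\beta)$ backfires in a Cobb-Douglas market with bounds $(\omega,1)$.*

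*In particular, if $z^c[S]\ne0$ for every nonempty proper $S$, then $\beta$ is safe at $P$ if and only if $y$ and $z^c$ are aligned.*

**Proof:** For (b), use the construction in Theorem 3. As $b\to0$, we have $z\to z^c$ and $w=by+o(b)$, and $L$ can be held fixed. The right side of (11) stays bounded. One $N$, and hence one $\omega$, serves for all small $b$.

For (a), suppose first that $y=0$. Then $\sum_j\beta_j(z_j^c)^2=\nu P\cdot z^c=0$, so $z^c$ solves (3) for every $b$. The outcome is competitive.

Now suppose $y\ne0$, and take $r=P^*$. All constants and error terms below are uniform over markets with bounds $(\omega,\sigma)$.

The function $X+x^c$ satisfies (2). It equals $\omega+w$ at $P$ and $\omega$ at $P^*\ge P$. Thus $\omega_j+w_j\le R^\sigma\omega_j$ for all $j$. Some $y_j$ is positive, so for small $b$,

$$R-1\ge c_1b,\qquad c_1>0.$$

The vector $Q(t)/t$ is at most $P$, agrees with $P$ on $S_t$, and has some coordinate equal to $1/t$. The agent's cross derivatives are positive, and bounded away from zero on $[\frac12,1]^m$. With (6), this gives a constant $c_2>0$ such that

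$$w[S_t]\ge z^c[S_t]-z^c(Q(t))[S_t]\ge c_2\min(t-1,1).$$

Since $w=by+o(b)$, it follows that $R-1=O(b)$. It also follows that $y[S_t]>0$ outside an initial interval of length $o(b)$.

By Roy's identity,

$$V(P)-V(P^*)=\int_1^R\lambda(Q(t))\,z^c(Q(t))[S_t]\,dt.$$

The integrand equals $\lambda z^c[S_t]+o(1)$. It is bounded, and by hypothesis it exceeds some $c_3>0$ whenever $y[S_t]>0$. The integral is therefore at least $c_1c_3b-o(b)$.

Finally, $V(P)-U(e+z)=O(b^2)$, because $\nabla U(x^c)\cdot w=0$. So the agent gains for all small $b$. ∎

With two goods, (4) makes $y$ a nonnegative multiple of $z^c$, and every slope vector is safe. The test first becomes restrictive with three.

### 5.4. Uniqueness

Fixing $U$, $P$ and the agent's wealth fixes $x^c$ and $h$. The endowment then determines $z^c=x^c-e$.

**THEOREM 5** *Let $m\ge3$, and fix $U$, $P$ and the agent's wealth. A slope vector $\beta\ge0$ is safe at $P$ for every positive endowment of that value if and only if it is a multiple of $h$. Every other $\beta$ is unsafe on a nonempty relatively open set of such endowments.*

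**Proof:** If $\beta=\kappa h$, then $y=\kappa z^c$ and Theorem 4(a) applies.

Otherwise choose $k,l$ with $\beta_k/h_k>\beta_l/h_l$, and a third good $j$. Take the endowment for which $z_k^c=-z_l^c$ is small and positive, and all other trades vanish. In (4) we get $\nu>0$, so $y_j=-\nu/h_j<0$.

A small change of endowment makes $z_j^c>0$ while keeping $y_j<0$. Both conditions are open, and Theorem 4(b) applies to the complement of $\{j\}$. ∎

An agent knows its endowment, and could tailor its slopes to it. With many goods, this typically gives it almost no additional freedom.

**THEOREM 6** *There is $c>0$ such that the following holds for all large $m$. Draw the values $P_jz_j^c$, $j<m$, independently and uniformly from $[-1,1]$, and let the last good balance the budget.⁴ With probability at least $1-\exp(-cm)$, for every slope vector safe at $P$ there is $\kappa\ge0$ such that its direction $y$ satisfies*

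$$P_j\,|y_j-\kappa z_j^c|\le\kappa\exp(-cm)\qquad\text{for all }j.$$

**Proof:** We use a theorem of Lueker (1998), in the form stated by da Cunha et al. (2022, Theorem 1). There is a constant $C$ such that, for $0<\varepsilon<1/3$ and $n\ge C\log(1/\varepsilon)$, the subset sums of $n$ independent uniform variables on $[-1,1]$ come within $\varepsilon$ of every point of $[-1,1]$, with probability at least $1-\varepsilon$.

Split the first $m-1$ goods into sixteen nearly equal groups, and merge them four at a time into $B_1,\dots,B_4$. Apply Lueker's theorem to each group. For an exponentially small $\varepsilon\le1/12$, the following holds outside an event of exponentially small probability: for each $i$ and each $a\in[-4,4]$, some set $T_i(a)\subseteq B_i$ has $|z^c[T_i(a)]-a|\le\varepsilon$. We take the closest such set, breaking ties in a fixed order.

By Theorem 4(b), the direction $y$ of a safe slope vector is aligned with $z^c$. Put

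$$T=T_1(-7/2),\qquad\ell=-z^c[T]\in[3,4],\qquad\kappa=y[T]/z^c[T]\ge0.$$

For $|s|\le3/2$ we construct a random set $W_s$. Draw $a$ uniformly from $[0,\ell)$, and write

$$a+s+\ell/2=a'+\chi\ell,\qquad a'\in[0,\ell),\quad\chi\in\{0,1\}.$$

Let $W_s$ be $T_3(a)\cup T_4(\ell/2-a')$, together with $T$ if $\chi=1$. The variable $a'$ is uniform for every $s$, and $\mathbb E\chi=1/2+s/\ell$. Therefore

$$|z^c[W_s]+s|\le2\varepsilon\ \text{ always},\qquad\mathbb E\,y[W_s]=d-\kappa s,$$

where $d$ does not depend on $s$.

Let $J\subseteq B_2$ have $|z^c[J]|\le5/4$. For $s=z^c[J]-3\varepsilon$, the value $z^c[J\cup W_s]$ is always positive, so $y[J\cup W_s]\ge0$. For $s=z^c[J]+3\varepsilon$, the signs are reversed. Taking expectations,

$$\big|y[J]-\kappa z^c[J]+d\big|\le3\kappa\varepsilon.$$

The case $J=\emptyset$ gives $|d|\le3\kappa\varepsilon$, and so $|y[J]-\kappa z^c[J]|\le6\kappa\varepsilon$. By symmetry the same bound holds within $B_3$ and $B_4$. In particular, it holds for each single good in these three sets.

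For $j\in B_1$, apply alignment to $\{j\}\cup T_2(-z_j^c\pm2\varepsilon)$. This gives $|y_j-\kappa z_j^c|\le9\kappa\varepsilon$. Both vectors sum to zero, so the error in the last good is at most $9m\kappa\varepsilon$. Taking $c$ small enough completes the proof. ∎

## 6. Related Work

Equilibrium with perceived price schedules goes back to Negishi (1961) and Hahn (1977). Our model and our question come from Wellman and Hu (1998). Their Theorem 4 guarantees at least the competitive utility, given the others' whole demand function. Under our additional assumptions, Corollary 1 gives a strict gain from $m+1$ upper bounds. Sandholm and Ygge (1997) measure the gains and losses of speculation as a function of the error in the agent's model. Recent work continues to find that learned slopes can be biased (Light & Wang, 2026; Kaji, Kandori & Yamamoto, 2026), which is one reason to seek guarantees that do not need accurate slopes.

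The competitive mechanism is known to be manipulable (Hurwicz, 1972), with gains that vanish in large economies under regularity conditions (Roberts & Postlewaite, 1976). Postlewaite (1979) studied manipulation by withholding endowments. For homothetic utility, mirroring is the case in which the same fraction of every good is withheld. Manipulations that never hurt the manipulator are studied for other mechanisms by Hartman, Segal-Halevi and Tao (2025). Price impact proportional to utility curvature also arises in equilibrium among traders who share a quadratic risk structure (see Malamud & Rostek, 2017). Here the other agents need not resemble the strategic agent at all.

The wedge $\beta_jz_j$ acts like a tariff, and the closest static results are in trade theory. Bickerdike (1906) observed that a small tariff benefits a large country. With more goods, trade subsidies can be beneficial, so small trade taxes can hurt (Graaff, 1949; Feenstra, 1986; Itoh & Kiyono, 1987). The possibility of backfiring is therefore not new. We know of no earlier source for the alignment test, the uniqueness theorems, or the uniform guarantee (7).

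Ordering goods by their relative price changes is a classical device under gross substitutability (Arrow, Block & Hurwicz, 1959). Segal-Halevi, Hassidim and Aumann (2016) prove a related property of demand for indivisible goods. Since $\psi(v)\le v-1$, Lemma 1 strengthens the Arrow-Block-Hurwicz inequality $P\cdot(D(r)-\omega)\ge0$. It does so using an elasticity bound of the kind common in equilibrium computation (e.g., Garg, Husić & Végh, 2019).

## 7. Conclusion

A regular agent in a bounded gross-substitutes market can profit from strategic behavior without learning anyone's tastes. It should scale all its trades down by one small factor, and with many goods this is typically almost its only safe option. Wellman and Hu suggested that the risk of a bad conjectural equilibrium might usefully deter speculation. In these markets the deterrent fails against mirroring, which each agent prefers even though its universal adoption harms every agent who trades.

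Our results concern equilibrium outcomes, and do not say where Wellman and Hu's rule for updating slopes will lead. Theorem 4 leaves undecided the aligned cases in which some set has $y[S]>0=z^c[S]$. We also do not know what replaces alignment when goods can be complements.

## Appendix

### The Regular Agent's Demand

By (1), each $u_j'$ decreases strictly from $+\infty$ to $0$. The agent's budget sets are convex and contain the positive bundle $e$, so its optima are interior.

*Competitive demand.* The first-order conditions have a nonsingular bordered Hessian, so $x^c$ and $\lambda$ are continuously differentiable in $Q$. Let $s_j=-u_j'/(x_j^cu_j'')\in[1,\sigma]$, evaluated at $x_j^c(Q)$. Differentiating the first-order conditions and the budget equation gives

$$d\ln x_j^c=-s_j\,(d\ln\lambda+d\ln Q_j),\qquad\frac{\partial\ln\lambda}{\partial Q_k}=\frac{(1-s_k)x_k^c-e_k}{\sum_js_jQ_jx_j^c}<0.$$

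Hence $x^c$ satisfies (2), with strictly positive cross derivatives.

*Boundary property.* If normalized prices approach the boundary of the simplex, then $\max_jx_j^c\to\infty$. Otherwise demand is bounded along a convergent subsequence. Wealth stays bounded away from zero, so along a further subsequence, demand for some good with positive limiting price does too. Then $\lambda$ is bounded. For a good whose price vanishes, $u_j'(x_j^c)=\lambda Q_j\to0$, contradicting bounded demand.

*Existence and uniqueness of equilibrium.* For $\theta>0$, the function $\theta z^c+Z$ is continuous, homogeneous and bounded below, and it satisfies Walras's law and the boundary property. Any such function has a strictly positive zero (Mas-Colell, Whinston & Green, 1995, Proposition 17.C.1). Given two zeros that are not proportional, scale them so that one dominates the other and they agree in some coordinate $j$. Strict gross substitutability makes their excess demands for $j$ differ, a contradiction.

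*Strategic demand.* Let $\alpha_j=P_j-\beta_jz_j$. The conjectured expenditure is convex, with value $P\cdot z$ and gradient $(P_j+\beta_jz_j)_j$ at $z$. So (3) is sufficient for optimality.

Conversely, if $z$ is optimal then $\alpha\ne0$, since $\alpha=0$ would force every $z_j>0$ and violate the budget. Some small trade therefore has negative conjectured cost. Slater's condition holds, and (3) is necessary.

For each $\mu>0$, the $j$th equation of (3) has one root $z_j(\mu)$. This root is continuous and strictly decreasing in $\mu$, and has the sign of $u_j'(e_j)-\mu P_j$. Exactly one $\mu$ therefore gives $P\cdot z=0$.

Finally, replace $\beta$ by $b\beta$. At $b=0$ the Jacobian of (3) is the bordered Hessian above. The implicit function theorem gives $-h_j\dot z_j=\beta_jz_j^c+(\dot\mu/\lambda)P_j$ and $P\cdot\dot z=0$, which is (4).

## Notes

1. Aggregate excess demand with a mirror agent still satisfies gross substitutability. The classical convergence theory for tatonnement (Arrow, Block & Hurwicz, 1959) therefore applies as it does with a competitive agent.

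2. Backfiring cannot occur with one strategic agent when everyone has the same logarithmic utility, as in Wellman and Hu's baseline experiment. Let $\rho_j$ be the ratio of the agent's consumption of good $j$ to the others'. Then $P_j^*/P_j$ is proportional to $1/(1+\rho_j)$. By (3), $1/\rho_j$ is proportional to $1+\beta_jz_j/P_j$. So $P_j^*/P_j$ is at least as high on goods bought as on goods sold, and $P^*\cdot z\ge0$.

3. For the first bound, use $v-1-\ln v=\int_1^v(s-1)s^{-1}ds$. For the second, use $v-1-\psi(v)=\int_1^v(1-s^{-1/\sigma})\,ds$, together with the consequence $|1-s^{-1/\sigma}|\ge|s-1|/(\sigma\max(1,s))$ of Bernoulli's inequality.

4. Every such draw comes from a positive endowment $e=x^c-z^c$ if $P_jx_j^c>m$ for all $j$.
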